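\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{[\,#1\,]_\sigma}

\title{Why Regularized Auto-Encoders Learn the Score:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does an auto-encoder with a contractive penalty learn the derivatives of the log-density of its data? A theorem of Alain and Bengio says that, as the penalty vanishes, the optimal reconstruction function recovers the score and its Jacobian recovers the Hessian. Their argument substitutes the Euler--Lagrange equation into itself and differentiates the result, leaving the remainders unestimated. We replace this expansion by a single inequality, in which a local average of the residual is bounded by a small multiple of itself plus a Taylor remainder of the score. The score and the Hessian come from the Taylor polynomials of degree zero and one. The proof is self-contained, never differentiates the Euler--Lagrange equation, and applies pointwise to every positive, continuously differentiable density, with no condition on its tails. The same local average gives the companion theorem on denoising auto-encoders in a few lines.
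\end{abstract}

\section{Introduction}

An auto-encoder learns a map $r$ that approximately reproduces samples from an unknown density $p$ on $\R^d$. A regularizer keeps $r$ from being the identity, so the displacement $r(x)-x$ carries information about $p$. \citet{AB} identified this information: for weak regularization, the displacement is asymptotically proportional to the \emph{score} $\nabla\log p$. Their main theorem concerns a contractive criterion and also recovers the Hessian of $\log p$. A companion theorem concerns the denoising criterion.

The denoising optimum is a conditional expectation and has an explicit formula. The contractive optimum is known only as a solution of a partial differential equation whose highest derivatives are multiplied by a small parameter. \emph{How much do we need to know about that solution to find its behavior at one point?} We show that two facts are enough: it satisfies the equation near that point, and its loss is no larger than that of the identity map.

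Section~\ref{sec:statements} states the two theorems. Section~\ref{sec:method} presents the local average on which the proofs rest and compares the argument with earlier work. Complete proofs are in the Appendix.

\section{Denoising and Contractive Criteria}
\label{sec:statements}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $Dr$ for the Jacobian of $r$, and $s=\nabla\log p$ for the score. The Laplacian $\Delta$ acts on each component separately.

The denoising auto-encoder, or DAE \citep{V08}, minimizes $\E|r(X+\epsilon)-X|^2$, where $X\sim p$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$ are independent.

\begin{theorem}[Alain and Bengio]
\label{thm:dae}
For any density $p$ and any $\sigma>0$, the DAE loss is minimized, uniquely up to null sets, by the continuous function
\begin{equation}
\label{eq:ratio}
r_\sigma(x)=\frac{\E[(x-\epsilon)\,p(x-\epsilon)]}{\E[p(x-\epsilon)]}.
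\end{equation}
At every $x$ where $p$ is positive and differentiable,
\begin{equation}
\label{eq:score}
r_\sigma(x)=x+\sigma^2\nabla\log p(x)+o(\sigma^2)\qquad\text{as }\sigma\to0.
\end{equation}
\end{theorem}

The contractive auto-encoder of \citet{R11} penalizes the Jacobian of the encoder. The reconstruction contractive auto-encoder, or RCAE \citep{AB}, penalizes that of $r$ instead:
\[
\mathcal L_\sigma(r)=\int_{\R^d}p(x)\left(|r(x)-x|^2+\sigma^2|Dr(x)|^2\right)dx .
\]
The main theorem describes its minimizer.

\begin{theorem}[Alain and Bengio]
\label{thm:rcae}
Let $p$ be a positive $C^1$ density on $\R^d$. For $\sigma>0$, let $r_\sigma$ minimize $\mathcal L_\sigma$ among twice differentiable maps $\R^d\to\R^d$. Then \eqref{eq:score} holds at every $x$. At every $x$ where $\log p$ is twice differentiable,
\begin{equation}
\label{eq:hessian}
Dr_\sigma(x)=I+\sigma^2\nabla^2\log p(x)+o(\sigma^2)\qquad\text{as }\sigma\to0.
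\end{equation}
The same conclusions hold if $r_\sigma$ minimizes $\mathcal L_\sigma$ among $C^1$ maps.
\end{theorem}

The original statements leave implicit that the derivatives in \eqref{eq:score} and \eqref{eq:hessian} exist. We require them only at the point considered. The original statement of Theorem~\ref{thm:rcae} also takes the minimizer as given. We have added the $C^1$ version because it has the same proof and its minimizer always exists (Appendix~\ref{app:existence}).

\section{From the Minimal Loss to Pointwise Estimates}
\label{sec:method}

\subsection{What the Euler--Lagrange Equation Leaves Out}
\label{sec:gap}

The displacement $u(x)=r_\sigma(x)-x$ of the optimal RCAE satisfies
\begin{equation}
\label{eq:EL}
u-\sigma^2\Delta u=\sigma^2s+\sigma^2(Du)s .
\end{equation}
This suggests $u\approx\sigma^2s$, but does not imply it. For example, let $p$ be the standard Gaussian on $\R$. Then $u(x)=-\sigma^2x/(1+\sigma^2)$ solves \eqref{eq:EL}. So does $u+h$, where $h$ is the smooth solution of the linear equation $h=\sigma^2(h''-xh')$ with $h(0)=1$ and $h'(0)=0$. This second solution equals $1$ at the origin for every $\sigma$.

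A proof must therefore use minimality beyond \eqref{eq:EL}. We use only the comparison $\mathcal L_\sigma(r_\sigma)\le\mathcal L_\sigma(\mathrm{id})=d\sigma^2$.

\subsection{A Local Average}

We measure the size of a function $f$ near the origin, at scale $\sigma$, by
\[
\av f=\int_{\R^d}J_\sigma(y)|f(y)|\,dy,\qquad
J_\sigma(y)=\sigma^{-d}J(y/\sigma),\qquad
J(y)=\min\left\{|y|^{-d+1/2},\,|y|^{-d-2}\right\}.
\]
Directly from the definition,
\begin{equation}
\label{eq:J}
\int(1+|y|)J(y)\,dy<\infty
\qquad\text{and}\qquad
J_\sigma(y)\le\sigma^2|y|^{-d-2}.
\end{equation}
In particular, whatever happens at a fixed distance from the origin is discounted by a factor $\sigma^2$. We need two properties of this average, both proved in Appendix~\ref{app:kernel}. The first says that Taylor remainders are small.

\begin{proposition}
\label{prop:taylor}
Let $k\in\{0,1\}$, and let $f$ be the sum of an integrable function and an affine function. If $f(y)=o(|y|^k)$ as $y\to0$, then $\av f=o(\sigma^k)$ as $\sigma\to0$.
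\end{proposition}

The second concerns the operator $1-\sigma^2\Delta$ and does not involve $p$.

\begin{proposition}
\label{prop:kernel}
Let $w:\R^d\to\R^d$ be $C^1$ with compact support, and suppose that the distribution $g=w-\sigma^2\Delta w$ is a continuous function. Then, with $C$ depending only on $d$,
\[
|w(0)|+\sigma|Dw(0)|\le C\av g
\qquad\text{and}\qquad
\sigma\av{Dw}\le C\av g .
\]
\end{proposition}

\subsection{Estimating the Score and the Hessian Together}

Place the point of interest at the origin, and let $\ell$ be an affine approximation of the score. We apply Proposition~\ref{prop:kernel} to the error $w=\chi\,(u/\sigma^2-\ell)$, where $\chi$ is a fixed cutoff function. The last term of \eqref{eq:EL} contributes $\sigma^2(Dw)s$ to the residual $g$. Its average is at most $C\sigma\av g$, so it can be moved to the left-hand side. What remains is
\begin{equation}
\label{eq:key}
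\left|\frac{u(0)}{\sigma^2}-\ell(0)\right|
+\sigma\left|\frac{Du(0)}{\sigma^2}-D\ell\right|
\le C\av{\chi\,(s-\ell)}+C\sigma^2
\end{equation}
for small $\sigma$. Both assertions of Theorem~\ref{thm:rcae} follow by taking for $\ell$ a Taylor polynomial of $s$.

The inequality also gives rates. If $|s(y)-\ell(y)|=O(|y|^\alpha)$ near the origin with $0<\alpha<2$, its right-hand side is $O(\sigma^\alpha)$, because $\int|y|^\alpha J<\infty$. The remainder in \eqref{eq:score} is then $O(\sigma^{2+\alpha})$, and for $\alpha>1$ the remainder in \eqref{eq:hessian} is $O(\sigma^{1+\alpha})$.

\subsection{Relation to Earlier Work}

The only earlier argument for Theorem~\ref{thm:rcae} that we know is that of \citet{AB}, and we share its starting point \eqref{eq:EL}. They substitute the equation into itself, then differentiate the result twice to eliminate the Laplacian. This brings in derivatives of $r_\sigma$ up to order five and of $\log p$ up to order four, which the hypotheses do not provide. The remainders depend on $r_\sigma$ and are treated as bounded when $\sigma\to0$. By Section~\ref{sec:gap}, such bounds cannot come from the equation alone. Our proof removes the substitution, the higher derivatives and the need to bound them. Its one analytic ingredient is Proposition~\ref{prop:kernel}, which follows from a Gaussian integral and the triangle inequality. No elliptic regularity theory is used.

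For the related problem of regression with a Dirichlet energy penalty, \citet{GM} bound the regularization bias uniformly on a compact manifold. Here the domain is unbounded, the score may grow arbitrarily fast, and we need the leading term of the bias and of its derivative.

The tools we use are classical. The kernel of $(1-\Delta)^{-1}$ is a Bessel potential \citep{AS}. Controlling a drift term by an inequality for a product of kernels is the idea of the ``3G'' and ``3P'' inequalities \citep{CZ,BJ}, and \eqref{eq:3P} below is an elementary inequality of that type. Polynomially decaying weights are used to localize pointwise errors in finite element analysis \citep{S98}. Our contribution is to observe that one such weight handles the drift, the cutoff and the Taylor remainder in Theorem~\ref{thm:rcae} at once.

Theorem~\ref{thm:dae} already has a short derivation, and we claim no new idea for it. Formula \eqref{eq:ratio} is the posterior mean behind Tweedie's formula \citep{Rob,Miy}, which gives the score of the \emph{noisy} density exactly; see \citet{V11} and \citet{AHV} for the auto-encoder setting. We follow the Taylor expansion of \citet{AB}, stopped one order earlier, with the remainder controlled by Proposition~\ref{prop:taylor}.

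\section{Conclusion}

The recovery of the score and the recovery of the Hessian by a contractive auto-encoder are two cases of inequality \eqref{eq:key}. Its proof uses the density only on a ball around the point of interest, together with a comparison against the identity map. This explains why the tails of the density play no role.

We have not tracked how the constants depend on the dimension. It would be useful to do so, especially for densities concentrated near a manifold, where the score is large and $\sigma$ must be correspondingly small.

\section{Appendix}

\subsection{The Optimal DAE}

\noindent\textbf{Theorem~\ref{thm:dae}.} \emph{The DAE optimum is given by \eqref{eq:ratio}, and it satisfies \eqref{eq:score} wherever $p$ is positive and differentiable.}

\begin{proof}
With $Y=X+\epsilon$, the loss is $\E|\epsilon-(Y-r(Y))|^2$. It is minimal exactly when $Y-r(Y)=\E[\epsilon\mid Y]$ almost surely. Since $Y$ has a positive density, Bayes' rule turns this condition into
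\[
r(x)-x=\frac{-\E[\epsilon\,p(x-\epsilon)]}{\E[p(x-\epsilon)]}
\]
for almost every $x$, which is \eqref{eq:ratio}. Both expectations are continuous in $x$, being convolutions of $p$ with bounded continuous functions.

Now fix $x$ and write $p(x-y)=p(x)-\nabla p(x)\cdot y+f(y)$, where $f(y)=o(|y|)$. Since $(1+|y|)e^{-|y|^2/2}\le CJ(y)$, Proposition~\ref{prop:taylor} gives
\[
\E\big[(1+|\epsilon|/\sigma)\,|f(\epsilon)|\big]\le C\av f=o(\sigma).
\]
The numerator above is therefore $\sigma^2\nabla p(x)+o(\sigma^2)$, and the denominator is $p(x)+o(\sigma)$.
\end{proof}

\subsection{The Optimal RCAE}
\label{app:rcae}

\noindent\textbf{Theorem~\ref{thm:rcae}.} \emph{For a positive $C^1$ density, minimizers of $\mathcal L_\sigma$ among twice differentiable maps, or among $C^1$ maps, satisfy \eqref{eq:score} everywhere and \eqref{eq:hessian} wherever $s$ is differentiable.}

\begin{proof}
Replacing $p$ by $p(x+\cdot)$ and $r_\sigma$ by $r_\sigma(x+\cdot)-x$, we may assume that $x=0$. Put $u=r_\sigma-\mathrm{id}$, which is $C^1$ in either case, and let $B=\{|y|\le2\}$. Throughout, $0<\sigma\le1$ and constants $C$ do not depend on $\sigma$.

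\medskip
\noindent\textit{(part 1: two consequences of minimality)}

Comparison with the identity gives $\int p\,(|u|^2+\sigma^2|I+Du|^2)\le d\sigma^2$. As $p$ has a positive minimum on $B$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:crude}
\int_B\big(|u|+|Du|\big)\le C .
\end{equation}
Next, the first variation of the loss vanishes. Writing a colon for the Frobenius inner product,
\[
\int p\,\big(u\cdot\varphi+\sigma^2(I+Du):D\varphi\big)=0
\]
for all $\varphi\in C_c^\infty(\R^d;\R^d)$, and hence, by mollification, for all $\varphi\in C^1_c$. Take $\varphi=\psi/p$ with $\psi\in C_c^\infty$. Since $p\,D\varphi=D\psi-\psi s^T$ and $\int I:D\psi=0$, we obtain \eqref{eq:EL} in the sense of distributions:
\[
u-\sigma^2\Delta u=\sigma^2s+\sigma^2(Du)s .
\]

\noindent\textit{(part 2: the local estimate)}

Fix an affine map $\ell$ and a smooth function $\chi$ that is supported in $B$ and equals $1$ on the unit ball. Put $v=u-\sigma^2\ell$ and $w=\chi v/\sigma^2$. By \eqref{eq:EL} and the product rule,
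\begin{equation}
\label{eq:g}
g:=w-\sigma^2\Delta w=\sigma^2(Dw)s+\chi\,(s-\ell)+\sigma^2\chi\,(D\ell)s-R,
\end{equation}
where $R=2(Dv)\nabla\chi+(\Delta\chi+s\cdot\nabla\chi)\,v$. Thus $g$ is continuous with compact support, and $\av g$ is finite.

We average the terms of \eqref{eq:g}, using that $s$ is bounded on $B$. The first contributes at most $C\sigma^2\av{Dw}\le C\sigma\av g$, by Proposition~\ref{prop:kernel}. The third contributes at most $C\sigma^2$. The last vanishes on the unit ball and has $\int|R|\le C$ by \eqref{eq:crude}, so $\av R\le C\sigma^2$ by \eqref{eq:J}. Hence
\[
\av g\le C\sigma\av g+\av{\chi\,(s-\ell)}+C\sigma^2 .
\]
Once $C\sigma\le1/2$, we can absorb the first term on the right. Proposition~\ref{prop:kernel} then gives
\[
|w(0)|+\sigma|Dw(0)|\le C\av{\chi\,(s-\ell)}+C\sigma^2,
\]
which is \eqref{eq:key}.

Take $\ell(y)=s(0)$. The right-hand side is $o(1)$ by Proposition~\ref{prop:taylor}, so $u(0)/\sigma^2\to s(0)$. This is \eqref{eq:score}. If $s$ is differentiable at $0$, take $\ell(y)=s(0)+Ds(0)y$. The right-hand side is now $o(\sigma)$, so $Du(0)/\sigma^2\to Ds(0)$. This is \eqref{eq:hessian}.
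\end{proof}

\subsection{Integration against the Weight}
\label{app:kernel}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
Given $\eta>0$, choose $\delta>0$ such that $|f(y)|\le\eta|y|^k$ for $0<|y|<\delta$. By \eqref{eq:J},
\[
\av f\le\eta\,\sigma^k\int|y|^kJ(y)\,dy+\sigma^2\int_{|y|\ge\delta}\frac{|f(y)|}{|y|^{d+2}}\,dy ,
\]
and both integrals are finite. Divide by $\sigma^k$, let $\sigma\to0$, and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Replacing $w(y)$ by $w(\sigma y)$, we may assume that $\sigma=1$. Let
\[
h_t(y)=(4\pi t)^{-d/2}e^{-|y|^2/(4t)},\qquad G=\int_0^\infty e^{-t}h_t\,dt .
\]
The Fourier transform of $G$ is $\int_0^\infty e^{-t-t|\xi|^2}dt=(1+|\xi|^2)^{-1}$, so $w=G*g$. For every $a>0$ we have $h_1+|\nabla h_1|\le C_a|y|^{-a}$, and therefore, by scaling,
\[
h_t+|\nabla h_t|\le C_a\,(1+t^{-1/2})\,t^{(a-d)/2}\,|y|^{-a}.
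\]
This is integrable against $e^{-t}dt$ for both $a=d-\frac12$ and $a=d+2$. Hence $\int_0^\infty e^{-t}(h_t+|\nabla h_t|)\,dt\le CJ$. Since $J$ is integrable and $g$ is bounded, we may differentiate $w=\int_0^\infty e^{-t}\,h_t*g\,dt$ under the integral sign, and we get
\begin{equation}
\label{eq:conv}
|w|+|Dw|\le C\,J*|g|\qquad\text{everywhere.}
\end{equation}
As $J$ is even, evaluation at $0$ gives the first inequality.

For the second, note that one of $|y|$ and $|z-y|$ is at least $|z|/2$. Since $J$ is radially decreasing and $J(z/2)\le2^{d+2}J(z)$,
\begin{equation}
\label{eq:3P}
J(y)\,J(z-y)\le2^{d+2}J(z)\,\big(J(y)+J(z-y)\big).
\end{equation}
Integration in $y$ gives $J*J\le CJ$. Multiplying \eqref{eq:conv} by $J$ and integrating, we conclude that
\[
\int J\,|Dw|\le C\int(J*J)\,|g|\le C\int J\,|g| . \qedhere
\]
\end{proof}

\subsection{Existence of the Minimizer}
\label{app:existence}

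The proofs above do not use this subsection. It shows that the minimizer presupposed in Theorem~\ref{thm:rcae} is available.

\begin{proposition}
For a positive $C^1$ density $p$ and $\sigma>0$, the loss $\mathcal L_\sigma$ has a unique minimizer among $C^1$ maps. It is $C^2$ if $\nabla p$ is locally H\"older continuous.
\end{proposition}

\begin{proof}
We use two standard facts about a locally integrable function $f$. If $\Delta f\in L^q_{\rm loc}$ with $1<q<\infty$, then $f\in W^{2,q}_{\rm loc}$. If $\Delta f$ is locally H\"older continuous, then $f\in C^2$. These follow from Weyl's lemma and \citet[Theorem~9.9 and Lemma~4.2]{GT}.

Let $H$ be the Hilbert space of maps $u\in W^{1,2}_{\rm loc}$ with $\|u\|^2=\int p\,(|u|^2+\sigma^2|Du|^2)<\infty$. It contains $r-\mathrm{id}$ for every $C^1$ map $r$ of finite loss. We have
\[
\mathcal L_\sigma(\mathrm{id}+u)=\|u\|^2+2\sigma^2\int p\,\operatorname{tr}Du+d\sigma^2 ,
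\]
and the middle term is a bounded linear functional on $H$. So there is a unique minimizer $u\in H$, and it satisfies \eqref{eq:EL} by the computation in Appendix~\ref{app:rcae}.

By \eqref{eq:EL} and the first fact, $u\in W^{1,q}_{\rm loc}$ implies $u\in W^{2,q}_{\rm loc}$. Starting from $q=2$ and applying the Sobolev embedding finitely many times, we reach $u\in W^{2,q}_{\rm loc}$ with $q>d$. Thus $u$ is $C^1$ and $Du$ is locally H\"older continuous. If $\nabla p$ is locally H\"older continuous, then so is $\Delta u$ by \eqref{eq:EL}, and the second fact gives $u\in C^2$.
\end{proof}

\end{document}
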